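\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Zmin}{Z_{\min}}
\newcommand{\Zmax}{Z_{\max}}

\begin{document}

\title{Sharp Bhattacharyya Bounds on the Capacity of\\ $q$-ary Input Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For discrete memoryless channels with any number $q\geq 2$ of inputs, symmetric or not, we find the largest possible capacity when the smallest pairwise Bhattacharyya parameter is given. It is attained by a $q$-ary symmetric channel, followed by erasures when the noise is high. Together with a known lower bound, this gives the exact range of the capacity when all pairwise parameters lie in a prescribed interval. The case $q=2$ is the result of Kesal \cite{kesal}.
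\end{abstract}

{\em \textbf{KeyWords: Channel capacity, Bhattacharyya parameter, non-binary channels, logarithmic Sobolev inequality, Gaussian quadrature.}}

\section{Introduction}

In \cite{kesal}, Kesal showed that the capacity $C(W)$ and the Bhattacharyya parameter $Z(W)$ of every binary-input channel satisfy, in nats,
\begin{align}\label{eq:binary}
(1-Z(W))\log 2\leq C(W)\leq \log 2-\mathcal{H}_b\left(\frac{1-\sqrt{1-Z^2(W)}}{2}\right),
\end{align}
where $\mathcal{H}_b$ is the binary entropy function. Relations of this kind are a basic tool in channel polarization \cite{arikan}, and (\ref{eq:binary}) had been obtained for symmetric channels in \cite{fabregas}.

A channel with $q$ inputs has one Bhattacharyya parameter for each pair of inputs. We write $\Zmin(W)$, $Z(W)$ and $\Zmax(W)$ for their minimum, average and maximum. \c{S}a\c{s}o\u{g}lu, Telatar and Ar{\i}kan \cite{sasoglu} bounded the mutual information $I(W;u)$ under the \emph{uniform} input $u$ in terms of $Z(W)$. The sharp bounds
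\begin{align}\label{eq:uniform}
L_q(Z(W))\leq I(W;u)\leq U_q(Z(W))
\end{align}
follow from the work of Sakai and Iwata \cite{sakai}. The explicit functions $L_q$ and $U_q$ are defined in Section~\ref{sec:Notation}. The upper bound in (\ref{eq:uniform}) does not control the capacity, because the uniform input need not be optimal.

In this paper, we prove that for every $q\geq2$ and every channel with $q$ inputs,
\begin{align}\label{eq:main}
L_q(\Zmax(W))\leq C(W)\leq U_q(\Zmin(W)),
\end{align}
and that both bounds are attained at every value of their arguments. For $q=2$ this is (\ref{eq:binary}). The lower bound is immediate from (\ref{eq:uniform}), and our contribution is the upper bound. Capacity is a radius in relative entropy and $\Zmin$ measures a diameter in Hellinger distance, so the upper bound is an analogue of Jung's theorem \cite{jung}. It implies
\begin{align}\label{eq:linear}
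C(W)\leq \frac{(q-1)\log(q-1)}{q-2}\,(1-\Zmin(W)),\qquad q\geq3,
\end{align}
with the best constant for each $q$. The standard comparison of relative entropy and Hellinger distance \cite{birge} gives the constant $4+2\log q$. We also show that $\Zmin(W)$ cannot be replaced by $Z(W)$ in (\ref{eq:main}) for any $q\geq 3$. For the average parameter, the best constant in (\ref{eq:linear}) is $q-1$.

The proof in \cite{kesal} applies Jensen's inequality to the posterior distribution and then optimizes over the input. For $q\geq3$, the resulting bound is positive even for a useless channel, so it can cover only part of the problem. We add two arguments. First, an input letter that is rarely used at capacity can be deleted at a cost smaller than $U_q-U_{q-1}$. Second, we replace the square roots of each column of the transition matrix by a two-point distribution with the same first three moments, and we bound the distance between the two points by a trace inequality.

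Section~\ref{sec:Notation} contains the definitions. The lower bound is recorded in Section~\ref{sec:Low} and the upper bound is proved in Section~\ref{sec:Up}. Section~\ref{sec:Avg} treats the average parameter.

\section{Notation}\label{sec:Notation}

A channel $W$ has input alphabet $\mathcal{X}=\{1,\dots,q\}$, a finite output alphabet, and rows $W_x=W(\cdot\mid x)$. Logarithms are natural. Entropy and relative entropy are denoted by $H$ and $D$, and $u$ is the uniform distribution on $\mathcal X$.

\begin{definition}[Channel Capacity]
Let $I(W;\pi)$ be the mutual information across $W$ when the input has distribution $\pi$. Then $C(W)\triangleq\max_\pi I(W;\pi)$.
\end{definition}

\begin{definition}[Bhattacharyya Parameters]
Let $Z_{xx'}\triangleq\sum_y\sqrt{W_x(y)W_{x'}(y)}$. The minimum, average and maximum of $Z_{xx'}$ over $x\neq x'$ are $\Zmin(W)$, $Z(W)$ and $\Zmax(W)$. For a distribution $p$ on $\mathcal{X}$, let
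\begin{align*}
\zeta(p)\triangleq\frac{1}{q-1}\sum_{x\neq x'}\sqrt{p_xp_{x'}}=\frac{(\sum_x\sqrt{p_x})^2-1}{q-1}\in[0,1].
\end{align*}
\end{definition}

If $p_Y$ is the posterior distribution of the input under the prior $\pi$, then
\begin{align}\label{eq:posterior}
I(W;\pi)=\E[D(p_Y\|u)]-D(\pi\|u),\qquad
\E[\zeta(p_Y)]=\frac1{q-1}\sum_{x\neq x'}\sqrt{\pi_x\pi_{x'}}\,Z_{xx'}.
\end{align}
Put $\Ent_\pi(f^2)\triangleq\E_\pi[f^2\log f^2]-\E_\pi[f^2]\log\E_\pi[f^2]$. The functions $f_y(x)\triangleq\sqrt{W_x(y)}$ satisfy
\begin{align}\label{eq:columns}
I(W;\pi)=\sum_y\Ent_\pi(f_y^2),\qquad \sum_y\big(f_y(x)-f_y(x')\big)^2=2(1-Z_{xx'}).
\end{align}

For $r\geq1$, let $N=r^2+q-1$. The $q$-ary symmetric channel with diagonal entries $r^2/N$ and off-diagonal entries $1/N$ has pairwise parameters and capacity equal to
\begin{align*}
z_q(r)\triangleq 1-\frac{(r-1)^2}{N},\qquad c_q(r)\triangleq\frac{2r^2\log r}{N}-\log\frac Nq,
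\end{align*}
respectively. We also set
\begin{align*}
z_q^*\triangleq z_q(q-1)=\frac{3q-4}{q(q-1)},\qquad
\theta_q\triangleq\frac{(q-1)\log(q-1)}{q-2},\qquad
\lambda_q(r)\triangleq\frac{2r\log r}{(r-1)(r+q-1)},
\end{align*}
with the limiting values $\theta_2=1$ and $\lambda_q(1)=2/q$.

\begin{definition}[Bounding Functions]
The function $L_q$ on $[0,1]$ is the piecewise linear interpolation of the points $\left(\frac{k-1}{q-1},\log\frac qk\right)$, $k=1,\dots,q$. The function $U_q$ is given by $U_q(0)=\log q$ and
\begin{align*}
U_q(z)\triangleq\begin{cases}
c_q(r), & z=z_q(r)\text{ with } r\geq q-1,\text{ that is, } 0<z\leq z_q^*,\\
\theta_q(1-z), & z_q^*\leq z\leq1.
\end{cases}
\end{align*}
\end{definition}

The two formulas agree at $z_q^*$, and they make sense for every real $q\geq2$. We will use the elementary inequalities
\begin{align}\label{eq:log}
\frac{2(t-1)}{t+1}\leq\log t\leq\frac{t-1}{\sqrt t}\leq\frac{t^2-1}{2t},\qquad t\geq1.
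\end{align}

\section{Lower Bound for $q$-ary Inputs}\label{sec:Low}

The lower bound comes from the following known inequality. It is the left half of \cite[Theorem~4]{sakai} for the order $1/2$, written in our notation.

\begin{theorem}[Sakai and Iwata]\label{thm:SI}
Every distribution $p$ on $\mathcal X$ satisfies $D(p\|u)\geq L_q(\zeta(p))$.
\end{theorem}

\begin{corollary}\label{cor:Low}
Every channel with $q$ inputs satisfies $C(W)\geq L_q(Z(W))\geq L_q(\Zmax(W))$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:Low}]
The function $L_q$ is convex and decreasing. Take $\pi=u$ in (\ref{eq:posterior}), and apply Theorem~\ref{thm:SI} and Jensen's inequality.
\end{proof}

\section{Upper Bound for $q$-ary Inputs}\label{sec:Up}

The proof is by induction on $q$. We begin with the dependence of $U_q(z)$ on $z$ and on $q$.

\begin{lemma}\label{lem:shape}
For real $q\geq2$, the function $U_q$ is concave, strictly decreasing, and continuously differentiable on $(0,1)$. For $r\geq q-1$,
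\begin{align*}
-U_q'(z_q(r))=(q-1)\lambda_q(r)\leq\theta_q.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Differentiation gives
\begin{align*}
z_q'(r)=-\frac{2(r-1)(r+q-1)}{N^2},\qquad c_q'(r)=\frac{4(q-1)r\log r}{N^2}.
\end{align*}
Thus $z_q$ decreases from $1$ to $0$, and the slope is as stated. For $r>q-1$, (\ref{eq:log}) gives
\begin{align*}
r\frac{\mathrm d}{\mathrm dr}\log\lambda_q(r)=\left(\frac1{\log r}-\frac1{r-1}\right)-\frac r{r+q-1}\leq\frac12-\frac12=0.
\end{align*}
Hence $|U_q'|$ is non-decreasing on $(0,z_q^*]$. Since $(q-1)\lambda_q(q-1)=\theta_q$, the two pieces of $U_q$ have the same slope where they meet.
\end{proof}

\begin{lemma}\label{lem:increment}
For $q\geq3$ and $0<z<1$,
\begin{align*}
U_q(z)-U_{q-1}(z)\geq\frac{3(1-z)}{4(q-1)}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:increment}]
Fix $z$ and regard $q$ as a real variable. The map $q\mapsto U_q(z)$ is continuous. It changes formula once, because $z_q^*$ is decreasing in $q$. We claim that on both pieces, for $q>2$,
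\begin{align}\label{eq:dq}
\frac{1}{1-z}\,\frac{\partial U_q(z)}{\partial q}\geq\frac{\mathrm d\theta_q}{\mathrm dq}=\frac1{q-2}-\frac{\log(q-1)}{(q-2)^2}=\int_0^1\frac{s\,\mathrm ds}{1+s(q-2)}.
\end{align}
On the linear piece this is an equality. On the other piece, let $z=z_q(r)$ and $\lambda=\lambda_q(r)$. By the chain rule and Lemma~\ref{lem:shape},
\begin{align*}
\frac{\partial U_q(z)}{\partial q}
&=\frac{\partial c_q(r)}{\partial q}+(q-1)\lambda\frac{\partial z_q(r)}{\partial q}
=\frac{r^2-1}{qN}-\frac{2r^2\log r-(q-1)\lambda(r-1)^2}{N^2}\\
&=\frac{r^2-1}{qN}-\frac{\lambda(r-1)}N
=(1-z)\left[\frac1q-\frac{q\lambda-2}{q(r-1)}\right].
\end{align*}
Let $\kappa=q\log(q-1)/(q-2)$. We have $q\lambda\leq\kappa$ by Lemma~\ref{lem:shape}, $\kappa\geq2$ by (\ref{eq:log}), and $r-1\geq q-2$. So the bracket is at least $\frac1q-\frac{\kappa-2}{q(q-2)}$, which equals $\mathrm d\theta_q/\mathrm dq$. This proves (\ref{eq:dq}).

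Now integrate (\ref{eq:dq}) from $q-1$ to $q$. Jensen's inequality for the density $2s$ on $[0,1]\times[q-3,q-2]$ gives
\begin{align*}
\frac{U_q(z)-U_{q-1}(z)}{1-z}\geq\int_{q-3}^{q-2}\!\int_0^1\frac{s\,\mathrm ds\,\mathrm dt}{1+st}\geq\frac{1/2}{1+\frac23\left(q-\frac52\right)}=\frac3{4(q-1)},
\end{align*}
as required.
\end{proof}

We compare this increment with the cost of deleting an input letter.

\begin{lemma}\label{lem:delete}
Suppose that $\pi$ achieves $C(W)$ and that $\pi_1=\epsilon\leq1/2$. Let $W'$ be $W$ with input $1$ deleted. Then
\begin{align*}
C(W)\leq C(W')+\frac{4\epsilon}{2-\epsilon}\,(1-\Zmin(W)).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
We may assume $\epsilon>0$. Let $\pi'$ be $\pi$ conditioned on $x\neq1$, let $Q'=\sum_x\pi'_xW_x$, and let $Q=\epsilon W_1+(1-\epsilon)Q'$. The optimality conditions \cite[Theorem~4.5.1]{gallager} state that $D(W_x\|Q)=C(W)$ whenever $\pi_x>0$. Averaging them under $\pi'$ gives
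\begin{align*}
C(W)=I(W';\pi')+D(Q'\|Q).
\end{align*}
Fix an output with $Q(y)>0$, and write $a^2=W_1(y)$, $b^2=Q'(y)$ and $\mu=Q(y)$, where $a,b\geq0$. The divergence $D(Q'\|Q)$ is the sum of the terms $T=b^2\log(b^2/\mu)-b^2+\mu$. Note that $(\mu-b^2)^2=\epsilon^2(a+b)^2(a-b)^2$. If $\mu\geq b^2$, then (\ref{eq:log}) and the Cauchy--Schwarz inequality give
\begin{align*}
T\leq\frac{(\mu-b^2)^2}{\mu+b^2}=\frac{\epsilon^2(a+b)^2(a-b)^2}{\epsilon a^2+(2-\epsilon)b^2}\leq\frac{2\epsilon}{2-\epsilon}(a-b)^2.
\end{align*}
If $\mu<b^2$, they give
\begin{align*}
T\leq\frac{(\mu-b^2)^2}{2\mu}\leq\frac{\epsilon}{2(1-\epsilon)}(a-b)^2\leq\frac{2\epsilon}{2-\epsilon}(a-b)^2.
\end{align*}
By concavity of the square root, $\sum_y\sqrt{W_1(y)Q'(y)}\geq\Zmin(W)$. Hence the terms $(a-b)^2$ sum to at most $2(1-\Zmin(W))$.
\end{proof}

Next we need the sharp logarithmic Sobolev inequality on two points \cite[Appendix]{diaconis}. If $f$ takes the values $a,b\geq0$ with probabilities $\tau$ and $1-\tau$, then
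\begin{align}\label{eq:LSI}
\Ent(f^2)\leq\Psi\big(\tau(1-\tau)\big)(a-b)^2,\qquad \Psi\big(\tau(1-\tau)\big)\triangleq\frac{\tau(1-\tau)}{1-2\tau}\log\frac{1-\tau}\tau,
\end{align}
with $\Psi(1/4)=1/2$. The representation
\begin{align}\label{eq:Psi}
\Psi(\omega)=\int_0^1\frac{2\omega\,\mathrm dt}{1-t^2+4\omega t^2}
\end{align}
shows that $\Psi$ is increasing and concave on $(0,1/4]$. We put $\omega_0=(q-1)/q^2$, so that $q\Psi(\omega_0)=\theta_q$. We also write $\phi(s)=s^2\log s^2$. For $s>0$, its third derivative is $4/s$ and its fourth derivative is $-4/s^2$.

The following lemma is known \cite{sakai}; see also the non-linear logarithmic Sobolev inequalities of \cite{gu}. We include a short proof.

\begin{lemma}\label{lem:uniform}
Every distribution $p$ on $\mathcal X$ satisfies $D(p\|u)\leq U_q(\zeta(p))$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
The cases $\zeta(p)\in\{0,1\}$ are trivial. Otherwise, choose $r>1$ with $z_q(r)=\zeta(p)$, and let $a=r/\sqrt N$ and $b=1/\sqrt N$. The vectors $\sqrt p$ and $(a,b,\dots,b)$ have the same sum and the same sum of squares. The Cauchy--Schwarz inequality on the other $q-1$ entries therefore gives $\sqrt{p_x}\leq a$ for each $x$. Since $\phi'''>0$, the quadratic that is tangent to $\phi$ at $b$ and meets it at $a$ lies above $\phi$ on $[0,a]$. Summing over $x$ gives $\sum_x\phi(\sqrt{p_x})\leq\phi(a)+(q-1)\phi(b)$, that is, $D(p\|u)\leq c_q(r)$.

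This is the claim if $r\geq q-1$. If $r<q-1$, apply (\ref{eq:LSI}) to the values $a\sqrt q$ and $b\sqrt q$ with $\tau=1/q$. It gives $c_q(r)\leq\theta_q(1-z_q(r))$.
\end{proof}

We now turn to non-uniform inputs. Let $\pi$ have full support, and let $f:\mathcal X\to\mathbb R$ be non-constant, with mean $m$ and variance $v$ under $\pi$. The polynomial
\begin{align*}
P(s)=(s-m)^2-\frac{\E_\pi[(f-m)^3]}{v}(s-m)-v
\end{align*}
satisfies $\E_\pi[P(f)]=\E_\pi[fP(f)]=0$. Its roots $b<m<a$ are the nodes of the two-point Gaussian quadrature for the law of $f$. We call $g_\pi(f)\triangleq a-b$ the \emph{gap} of $f$, and we set $g_\pi(f)=0$ for constant $f$.

The next lemma combines (\ref{eq:LSI}) with the classical extremal property of this quadrature \cite{karlin}. Polynomial majorants of $\phi$ have also been used to prove logarithmic Sobolev inequalities in \cite{faust}.

\begin{lemma}\label{lem:gauss}
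Let $\pi$ have full support and let $f\geq0$. Then
\begin{align}\label{eq:osc}
\Ent_\pi(f^2)\leq\tfrac12(\max f-\min f)^2.
\end{align}
If $q\geq3$, then also
\begin{align}\label{eq:AB}
\Ent_\pi(f^2)\leq A\,g_\pi(f)^2+B\,\Var_\pi(f),
\end{align}
where $A,B>0$ depend only on $q$ and satisfy
\begin{align}\label{eq:ABprop}
qA+\frac{q-1}{q}B=\theta_q,\qquad B>\frac{2q^2}{q-1}A.
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Assume that $f$ is non-constant, and write $g=g_\pi(f)$. Let $F$ take the values $a$ and $b$ with probabilities $\tau$ and $1-\tau$, chosen so that $\E[F]=m$. The laws of $f$ and $F$ give the same expectations to $1$, $s$, $P(s)$ and $sP(s)$, and hence to every cubic polynomial. In particular, $v=\tau(1-\tau)g^2$ and $\E_\pi[(f-b)(f-a)^2]=0$. The last identity shows that either $b>\min f$, or $f$ takes only the values $a,b$ and has the same law as $F$. Likewise, $a\leq\max f$.

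Suppose that $b>\min f$, so that $b>0$. Since $\phi''''<0$, the cubic that is tangent to $\phi$ at both $a$ and $b$ lies above $\phi$ on $[0,\infty)$. Hence $\E_\pi[\phi(f)]\leq\E[\phi(F)]$. The second moments agree, so in either case (\ref{eq:LSI}) gives
\begin{align}\label{eq:gaussbound}
\Ent_\pi(f^2)\leq\Ent(F^2)\leq g^2\,\Psi(v/g^2).
\end{align}
As $\Psi\leq1/2$ and $g\leq\max f-\min f$, this proves (\ref{eq:osc}).

Let $A+B\omega$ be the tangent line to the concave function $\Psi$ at $\omega_0$. Then (\ref{eq:gaussbound}) implies (\ref{eq:AB}), and $q\Psi(\omega_0)=\theta_q$ is the identity in (\ref{eq:ABprop}). Put $s=1-2/q\in(0,1)$, so that $4\omega_0=1-s^2$, and let
\begin{align*}
J=\int_0^1\frac{\mathrm dt}{1-s^2t^2}=\sum_{k\geq0}\frac{s^{2k}}{2k+1}>\sum_{k\geq0}\frac{s^{2k}}{3^k}=\frac3{3-s^2}.
\end{align*}
By (\ref{eq:Psi}) we have $\Psi(\omega_0)=2\omega_0J$, and an integration by parts gives
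\begin{align*}
A=\Psi(\omega_0)-\omega_0\Psi'(\omega_0)=\int_0^1\frac{8\omega_0^2t^2\,\mathrm dt}{(1-s^2t^2)^2}=\frac{\omega_0}{s^2}\left[1-(1-s^2)J\right].
\end{align*}
Thus $A>0$ and $B\omega_0-2A=\Psi(\omega_0)-3A=\frac{\omega_0}{s^2}\left[(3-s^2)J-3\right]>0$. This is the inequality in (\ref{eq:ABprop}).
\end{proof}

The squared gap is not a quadratic form in $f$, so it cannot be summed over the outputs using (\ref{eq:columns}). The key step is to bound it by a quadratic form. The correction term below is of \emph{second} order in $\pi-u$, which allows us to keep the sharp constant.

\begin{lemma}\label{lem:trace}
Let $q\geq3$, let $\pi$ have full support, and put $\chi=\sum_x(1-q\pi_x)^2/\pi_x$. Every $f:\mathcal X\to\mathbb R$ satisfies
\begin{align*}
(q-1)\,g_\pi(f)^2\leq\sum_{x<x'}\big(f(x)-f(x')\big)^2+\frac{\chi}{2(q-2)}\Var_\pi(f).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
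Assume that $f$ is non-constant. Replacing $f$ by $(f-b)/(a-b)$, we may take the nodes to be $0$ and $1$. Then $P(s)=s^2-s$ and the gap is $1$.

Let $M$ be the operator of multiplication by $f$ on the $q$-dimensional space $L^2(\pi)$. It is self-adjoint, with eigenvalues $f(x)$. Write it in blocks $M_{ij}$ with respect to $V\oplus V^\perp$, where $V=\operatorname{span}\{1,f\}$. We have $M1=f$ and $Mf=f+P(f)$, with $P(f)\in V^\perp$. So $M_{11}$ maps both $1$ and $f$ to $f$, and its eigenvalues are $0$ and $1$. Using the orthonormal basis $1,(f-m)/\sqrt v$ of $V$, we see that the Frobenius norm $\beta$ of $M_{21}$ satisfies $\beta^2=\E_\pi[P(f)^2]/v$.

Put $t=\tr M_{22}$ and $w=\tr M_{22}^2$. Since $V^\perp$ has dimension $q-2$, we have $t^2\leq(q-2)w$. The traces of $M$ and $M^2$ are
\begin{align*}
\sum_xf(x)=1+t,\qquad\sum_xf(x)^2=1+2\beta^2+w.
\end{align*}
Hence $S\triangleq\sum_xP(f(x))=2\beta^2+w-t$, and
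\begin{align*}
\sum_{x<x'}\big(f(x)-f(x')\big)^2&=q(1+2\beta^2+w)-(1+t)^2\\
&=q-1+2(q-2)\beta^2+2S+\left[(q-2)w-t^2\right]\\
&\geq q-1+2(q-2)\beta^2+2S.
\end{align*}
As $\E_\pi[P(f)]=0$, we may write $S=\sum_x(1-q\pi_x)P(f(x))$. The Cauchy--Schwarz inequality then gives $|S|\leq\beta\sqrt{\chi v}$. Finally,
\begin{align*}
2(q-2)\beta^2-2\beta\sqrt{\chi v}\geq-\frac{\chi v}{2(q-2)},
\end{align*}
which proves the lemma.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $q\geq2$, every discrete memoryless channel with $q$ inputs satisfies
\begin{align*}
C(W)\leq U_q(\Zmin(W)).
\end{align*}
If $q\geq3$, $0<\Zmin(W)<1$ and equality holds, then $u$ is the only capacity-achieving input and all pairwise Bhattacharyya parameters are equal.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $z=\Zmin(W)$. The bound is trivial for $z\in\{0,1\}$, so let $0<z<1$, and let $\pi$ be any capacity-achieving input. By (\ref{eq:posterior}), Lemmas~\ref{lem:shape} and~\ref{lem:uniform}, and Jensen's inequality,
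\begin{align}\label{eq:jensen}
C(W)\leq U_q\big(\E[\zeta(p_Y)]\big)-D(\pi\|u)\leq U_q\big(z\,\zeta(\pi)\big)-D(\pi\|u).
\end{align}
This is the $q$-ary form of the first step in \cite{kesal}.

For $q=2$ and $\zeta=\zeta(\pi)$, we have $D(\pi\|u)=U_2(\zeta)$. Since $|U_2'|$ is non-decreasing,
\begin{align*}
C(W)\leq U_2(z\zeta)-U_2(\zeta)=\int_z^1\zeta\,|U_2'(\zeta s)|\,\mathrm ds\leq\int_z^1|U_2'(s)|\,\mathrm ds=U_2(z).
\end{align*}
Now let $q\geq3$, and assume the bound for $q-1$ inputs. There are three cases.

\emph{Case 1: $\pi_x<\frac1{3(q-1)}$ for some $x$.} Deleting this input does not decrease $\Zmin$. By Lemma~\ref{lem:delete}, the induction hypothesis and Lemma~\ref{lem:increment},
\begin{align*}
C(W)\leq U_{q-1}(z)+\frac{4(1-z)}{6q-7}<U_{q-1}(z)+\frac{3(1-z)}{4(q-1)}\leq U_q(z).
\end{align*}

\emph{Case 2: $\pi_x\geq\frac1{3(q-1)}$ for all $x$, and $z\geq z_q^*$.} Put $\Delta=\sum_x(\pi_x-1/q)^2$, so that $\chi\leq3(q-1)q^2\Delta$. By (\ref{eq:columns}),
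\begin{align*}
\sum_y\Var_\pi(f_y)=\sum_{x\neq x'}\pi_x\pi_{x'}(1-Z_{xx'})\leq\left(\frac{q-1}q-\Delta\right)(1-z).
\end{align*}
Summing Lemma~\ref{lem:trace} over the outputs therefore gives
\begin{align*}
\sum_yg_\pi(f_y)^2\leq\left(q+\frac{\chi}{2q(q-2)}\right)(1-z)\leq\left(q+\frac{3q(q-1)}{2(q-2)}\Delta\right)(1-z).
\end{align*}
We sum (\ref{eq:AB}) over the outputs, insert these two bounds and use (\ref{eq:ABprop}). The result is
\begin{align*}
\frac{C(W)}{1-z}\leq\theta_q-\left[B-\frac{3q(q-1)}{2(q-2)}A\right]\Delta.
\end{align*}
For $q\geq3$ we have $3(q-1)^2\leq4q(q-2)$, that is, $\frac{3q(q-1)}{2(q-2)}\leq\frac{2q^2}{q-1}$. So the bracket is positive by (\ref{eq:ABprop}). Hence $C(W)\leq\theta_q(1-z)=U_q(z)$, strictly unless $\pi=u$.

\emph{Case 3: $\pi_x\geq\frac1{3(q-1)}$ for all $x$, and $z<z_q^*$.} Put $h_x=\sqrt{q\pi_x}$ and $\ell(h)=h^2\log h^2-h^2+1$. Then
\begin{align*}
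D(\pi\|u)=\frac1q\sum_x\ell(h_x),\qquad (q-1)(1-\zeta(\pi))=q\,\Var_u(h)\leq\sum_x(h_x-1)^2.
\end{align*}
By Lemma~\ref{lem:shape}, $|U_q'|\leq\theta_q$, so $U_q(z\zeta(\pi))\leq U_q(z)+\theta_qz_q^*(1-\zeta(\pi))$. Thus (\ref{eq:jensen}) gives
\begin{align}\label{eq:case3}
C(W)\leq U_q(z)+\frac1q\sum_x\left[K(h_x-1)^2-\ell(h_x)\right],\qquad K=\frac{q\,\theta_qz_q^*}{q-1}.
\end{align}
By (\ref{eq:log}), $\theta_q\leq\sqrt{q-1}$, so $K\leq(3q-4)/(q-1)^{3/2}$. This bound decreases with $q$. It shows that $K<1.77$ for $q=3$ and $K<1.54$ for $q\geq4$. On the other hand, by Taylor's formula the ratio
\begin{align*}
\frac{\ell(h)}{(h-1)^2}=4\int_0^1(1-t)\big(1+\log(1-t+th)\big)\,\mathrm dt
\end{align*}
is increasing in $h$. For $q=3$ we have $h_x\geq1/\sqrt2$, so the ratio is at least $(1-\log2)/(3-2\sqrt2)>1.78$. For $q\geq4$ we have $h_x\geq1/2$, so it is at least $3-2\log2>1.61$. Every summand in (\ref{eq:case3}) with $h_x\neq1$ is therefore negative. Hence $C(W)\leq U_q(z)$, strictly unless $\pi=u$.

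This completes the induction. If $q\geq3$ and equality holds, the three cases force $\pi=u$. The first inequality in (\ref{eq:jensen}) then reads $U_q(z)\leq U_q(Z(W))$. Since $U_q$ is strictly decreasing, $Z(W)=z$, and all pairwise parameters equal $z$.
\end{proof}

\begin{corollary}\label{cor:range}
Let $q\geq2$ and $0\leq z_-\leq z_+\leq1$. The capacities of the channels with $q$ inputs and $z_-\leq Z_{xx'}\leq z_+$ for all $x\neq x'$ form exactly the interval $[L_q(z_+),\,U_q(z_-)]$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Corollary~\ref{cor:Low} and Theorem~\ref{thm:main} show that no other value occurs. For the converse, we use channels that are invariant under all input permutations, up to a relabeling of the outputs. The uniform input is optimal for them. If one of two such channels is selected at random, independently of the input, and the selection is revealed to the receiver, then the capacities and the pairwise parameters are averaged. We call this a mixture.

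The channel that outputs a uniformly random $k$-subset of $\mathcal X$ containing its input has $Z_{xx'}=\frac{k-1}{q-1}$ and capacity $\log\frac qk$. Mixtures for consecutive values of $k$ attain $L_q(z)$ for every $z$. The $q$-ary symmetric channels attain $U_q(z)$ for $z\leq z_q^*$. For $z>z_q^*$, the value $U_q(z)$ is attained by a mixture of the channel that always erases and the symmetric channel with $r=q-1$, whose error probability is $1/q$. Finally, mixtures of the channels attaining $L_q(z_+)$ and $U_q(z_-)$ give all intermediate capacities.
\end{proof}

Since $U_q(z)\leq\theta_q(1-z)$ with equality on $[z_q^*,1]$, inequality (\ref{eq:linear}) and the optimality of its constant follow.

\section{Upper Bound for the Average Parameter}\label{sec:Avg}

In view of (\ref{eq:uniform}), one may ask whether Theorem~\ref{thm:main} holds with $Z(W)$ in place of $\Zmin(W)$. This is so only for $q=2$.

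\begin{theorem}\label{thm:avg}
Every channel with $q\geq2$ inputs satisfies $C(W)\leq(q-1)(1-Z(W))$, and the constant $q-1$ is best possible. In particular, for each $q\geq3$ there are channels with $C(W)>U_q(Z(W))$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
For $\pi$ with full support and $f\geq0$, (\ref{eq:osc}) gives
\begin{align*}
\Ent_\pi(f^2)\leq\sum_x\big(f(x)-\E_u[f]\big)^2=\frac1q\sum_{x<x'}\big(f(x)-f(x')\big)^2.
\end{align*}
By (\ref{eq:columns}), $I(W;\pi)\leq(q-1)(1-Z(W))$. This extends to all $\pi$ by continuity.

For sharpness, take the rows $\left(\frac{1+\delta}2,\frac{1-\delta}2\right)$ and $\left(\frac{1-\delta}2,\frac{1+\delta}2\right)$, together with $q-2$ copies of $\left(\frac12,\frac12\right)$. As $\delta\to0$, the capacity is $\delta^2/2+O(\delta^4)$, while
\begin{align*}
(q-1)(1-Z(W))=\frac2q\left[\frac{\delta^2}2+2(q-2)\frac{\delta^2}8\right]+O(\delta^4)=\frac{\delta^2}2+O(\delta^4).
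\end{align*}
The last assertion holds because $\theta_q\leq\sqrt{q-1}<q-1$ for $q\geq3$.
\end{proof}

\begin{remark}
For $q=2$, the Bhattacharyya parameter is also equivalent to the cutoff rate $R_0$, which is given by $1-e^{-R_0}=\max_\pi\sum_y\Var_\pi(f_y)$. In terms of $R_0$, the bound for symmetric channels fails to extend to all channels at $q=3$. By (\ref{eq:uniform}), symmetric ternary-input channels satisfy $C\leq(3\log2)(1-e^{-R_0})$. Now take the three rows
\begin{align*}
\left(\delta^2,\ (1-\delta^2)(\tfrac12\pm5\delta),\ (1-\delta^2)(\tfrac12\mp5\delta)\right),\qquad\left(49\delta^2,\ \tfrac{1-49\delta^2}2,\ \tfrac{1-49\delta^2}2\right).
\end{align*}
To first order in $\delta$, their square roots form an isosceles triangle with base $10\delta$, height $6\delta$ and circumradius $61\delta/12$. Hence $1-e^{-R_0}\leq(61/12)^2\delta^2+o(\delta^2)$. The input $\left(\frac7{16},\frac7{16},\frac18\right)$ gives $C\geq\frac14(175+21\log7)\delta^2+o(\delta^2)$. For small $\delta$, the ratio $C/(1-e^{-R_0})$ exceeds $2.088$, whereas $3\log2<2.080$.
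\end{remark}

\section{Conclusion}

For every input alphabet size, a symmetric channel has the largest capacity among all discrete memoryless channels whose pairwise Bhattacharyya parameters are at least a given value. This extends the upper bound of \cite{kesal} beyond binary inputs and determines the range of the capacity under interval constraints on these parameters. For the average parameter we have found the best linear upper bound. The exact upper boundary in that case, for $q\geq3$, is not determined here.

\end{document}
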